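# How much can a structured factor improve rotationally invariant matrix denoising?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the denoising of a large $m\times p$ product $FX$ in Gaussian noise. If both factors are Gaussian, a rotationally invariant estimator (RIE) is optimal. How much better can one do if $X$ is structured? We keep $F$ Gaussian and allow any prior on $X$ with a bounded, convergent spectrum. In the high-dimensional limit, the best estimator improves on the mean square error of the RIE by a factor of at most $9/4$ when $p=m$, and at most $1+p/m$ when $p/m\ge2.1$. Both constants are sharp, and sparse i.i.d. factors approach them. For intermediate aspect ratios we determine the best constant to within $0.021$. As $p/m\to0$ it equals $1+\frac{4\sqrt6}{9}\sqrt{p/m}+O(p/m)$. If the signal is only assumed invariant under left rotations, the sharp constant is $2p/m$ for all sufficiently large $p/m$.

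## 1 Introduction

This paper concerns the recovery of a matrix $S\in\mathbb R^{m\times p}$ from $Y=S+\sqrt\Delta Z$, with $Z$ Gaussian. Troiani, Erba, Krzakala, Maillard and Zdeborová [1] found the optimal denoiser and its error for priors that are invariant under rotations on both sides. Their denoiser changes only the singular values of $Y$. Their main example is a product of two Gaussian factors, which they study as a step towards matrix factorization at extensive rank.

In applications such as dictionary learning, one factor is sparse or otherwise structured [3]. The denoiser of [1] still applies, but it can be suboptimal, and the optimal error is generally unknown. We ask for the largest factor by which it can be improved.

Invariance on one side is enough to bound this factor, uniformly in the rank, the spectrum and the noise level. For square matrices with one Gaussian factor, even a statistician who is given the other factor retains at least $4/9$ of the error of the RIE.

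### 1.1 Definition of the model

We use the normalizations of [1]. The entries of $Z$ are i.i.d. $\mathcal N(0,(mp)^{-1/2})$, and
$$S=\frac{FX}{\sqrt r\,\sqrt[4]{mp}},\qquad \mathrm{MSE}(\hat S)=\frac{\mathbb E\|S-\hat S(Y)\|_2^2}{\sqrt{mp}},$$
where $\|\cdot\|_2$ is the Frobenius norm. The factor $F\in\mathbb R^{m\times r}$ has i.i.d. standard Gaussian entries, and $F,X,Z$ are independent. We let $m\to\infty$ with $p/m\to R_1\in(0,\infty)$. By transposition, $R_1<1$ covers the case in which the Gaussian factor sits on the long side.

**Assumption.** The empirical eigenvalue distribution of $C=X^TX/(r\Delta)$ converges in probability to a compactly supported law $H\ne\delta_0$, and $\sup_m\mathbb E\|C\|_{\rm op}^2<\infty$.

An RIE keeps the singular vectors of $Y$ and replaces its singular values by functions of them. Let $\mathcal E_m$ be the least MSE of an RIE, and $\mathrm{MMSE}_m$ the least MSE of any estimator. The quantity $\mathcal E_m$ is also the MMSE of the prior obtained by rotating $S$ at random on both sides. The denoiser of [1] attains its limit (Proposition 5).

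We study the **maximal gain**
$$\Gamma(R_1)=\sup\ \limsup_{m\to\infty}\frac{\mathcal E_m}{\mathrm{MMSE}_m},$$
where the supremum runs over $\Delta>0$ and all sequences of priors on $X$ that satisfy the assumption.

### 1.2 Main results

For $j\in\{0,1\}$ and $c>\sqrt{R_1}$, define
$$G_j(c)=1+R_1+\frac{R_1(2-R_1)c^2-R_1^2+j(\sqrt{R_1}-1)^2(c-\sqrt{R_1})^2}{c^2(c+R_1)},\qquad \Gamma_j(R_1)=\sup_{c>\sqrt{R_1}}G_j(c).$$

> **Result 1 (Maximal gain).** For $R_1\ge1$ we have $\Gamma_0\le\Gamma\le\Gamma_1$. In particular,
> $$\Gamma(1)=\frac94,\qquad\qquad \Gamma(R_1)=1+R_1\quad\text{for }R_1\ge2.1 .$$
> For $1<R_1<2.1$ the two bounds differ by less than $0.021$.

We prove the upper bound in Section 2.3. The error of the RIE is a nonlinear functional of $H$, and we dominate it by a linear one using a Newtonian potential in four dimensions. The lower bound comes from the following example.

> **Result 2 (Sparse factors).** Fix $R_1>0$ and $c>\sqrt{R_1}$. Let $r/m\to R_2$ and $\Delta=R_1/(cR_2)$. Let the entries of $X$ be i.i.d., equal to $\pm\alpha^{-1/2}$ with probability $\alpha/2$ each and to $0$ otherwise. Then
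> $$\liminf_{R_2\to0}\ \liminf_{\alpha\to0}\ \liminf_{m\to\infty}\ \frac{\mathcal E_m}{\mathrm{MMSE}_m}\ge G_0(c).$$

This is proved in Section 3.1. The signal has the same limiting spectrum as the Gaussian factorized prior of [1], so the numerator converges to the MMSE of that prior.

> **Result 3 (Gaussian factor on the long side).** For $R_1<1$ we have $\Gamma_0(R_1)\le\Gamma(R_1)\le9/4$. As $R_1\to0$,
> $$\Gamma(R_1)=1+\frac{4\sqrt6}{9}\sqrt{R_1}+O(R_1).$$

The proof is in Section 2.4.

Our last result drops the factorized form. Define $\Gamma_{\rm inv}$ like $\Gamma$, but over all priors with the following properties: $US$ has the law of $S$ for every $U\in\mathcal O(m)$; $\sup_m\mathbb E\|S\|_{\rm op}^4<\infty$; and the singular value distribution converges in probability to a compactly supported law other than $\delta_0$.

> **Result 4 (One-sided invariance).** For $R_1\ge1$ we have $2R_1\le\Gamma_{\rm inv}(R_1)\le228R_1$. For $R_1\ge1600$,
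> $$\Gamma_{\rm inv}(R_1)=2R_1 .$$

We prove this in Section 3.2. The numbers $228$ and $1600$ are not optimized.

### 1.3 Numerical values and comparisons

| $R_1$ | $1$ | $1.5$ | $2$ | $\ge2.1$ |
|---|---|---|---|---|
| lower bound $\Gamma_0$ | $9/4$ | $2.613$ | $3$ | $1+R_1$ |
| upper bound $\Gamma_1$ | $9/4$ | $2.618$ | $3.008$ | $1+R_1$ |

For square matrices the maximum of $G_0$ is at $c=2$. This corresponds to half the critical noise level $\Delta_c=\sqrt{R_1}/R_2$ of the low-rank limit in [1]. For $R_1\ge2.1$ the maximal gain is approached as $c\to\infty$.

We expect that $\Gamma=\Gamma_0$ for every $R_1$, but we do not prove this for $R_1<1$ or for $1<R_1<2.1$. The improvement in Result 2 is information-theoretic, and we make no claim that it can be reached efficiently.

### 1.4 Related works

Pourkamali and Macris [2] gave an integral formula for the error of the rectangular RIE. They also observed numerically that it stays useful, though suboptimal, for non-invariant priors. For symmetric matrices with i.i.d. factors, its optimality is studied in [4, 5]. Extensions to non-Gaussian noise such as [6] keep the two-sided invariance of the signal.

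The closest earlier bounds are oracle inequalities. Matsuda [8] compares the Efron–Morris estimator [7] with the best linear filter. In our normalization this gives an additive excess error of at most $2\Delta R_1$ when $R_1<1$, which does not bound the ratio of the errors. Oracle inequalities for low-rank estimators [9] imply a ratio of order $1+R_1$, with non-sharp constants. Our contribution is the sharp constants.

The function $G_0$ is the optimal rank-one error of Gavish and Donoho [10], divided by the error of the Wiener filter. The main work is to control all spectra of extensive rank. The quantity $\lambda|g|^2$ used below is the reciprocal of the Ledoit–Péché oracle eigenvalue [11]. Our geometric use of the subordination domain is in the spirit of Biane [12]. The lower bound in Section 3.2 is a van Trees argument on a group, as in Wahl [15].

## 2 Derivation of the upper bounds

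From now on we write $\gamma=R_1$ and $\delta=|\gamma-1|$. We rescale so that $Y=S+Z$, where the entries of $Z$ have variance $1/m$. We call $\mathbb E\|\hat S-S\|_2^2/m$ the *risk*. The MSE is $\Delta/\gamma$ times the risk.

Put $x=1/(1+c)$, and let $\nu$ be $\gamma$ times the law of $x$ for $c\sim H$. It has mass $\gamma$ and compact support in $(0,1]$.

Given $X$, the rows of $S$ are independent $\mathcal N(0,C/m)$, and the posterior mean is the Wiener filter $YC(I+C)^{-1}$. Revealing $X$ can only help, so
$$\liminf_{m\to\infty}\mathrm{MMSE}_m\ge\frac\Delta\gamma W,\qquad W=\int\frac c{1+c}\,d\nu=\int(1-x)\,d\nu. \tag{1}$$

### 2.1 The error of the RIE

We use the following standard facts [13]. The spectrum of $YY^T$ converges to a compactly supported law. For $\operatorname{Im}z<0$, its Cauchy transform $g(z)\sim1/z$ is the unique solution in the upper half-plane of
$$z=\frac1g+\int\frac{d\nu(x)}{x-g}. \tag{2}$$
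The function $g$ extends continuously to $\mathbb R\setminus\{0\}$. Write $g=u+iv$. The restriction $\rho$ of the limiting law to $(0,\infty)$ has density $v(\lambda)/\pi$ and mass $\min(1,\gamma)$. Since $I+C\succeq I$, its support lies in $[(1-\sqrt\gamma)^2,\infty)$.

Define
$$P_k(g)=\int\frac{x^k\,d\nu(x)}{|g-x|^2},\qquad N(g)=\frac1{|g|^2}-P_0(g).$$
By (2), $\operatorname{Im}z=-vN(g)$. So $g$ maps the lower half-plane conformally onto $\Omega=\{v>0,\ N>0\}$.

At a point $\lambda>0$ with $v(\lambda)>0$,
$$P_0=|g|^{-2},\qquad P_1=\lambda,\qquad P_2=\gamma-1+2u\lambda. \tag{3}$$
The first two identities are the imaginary and real parts of (2). The third follows from $\gamma=P_2-2uP_1+|g|^2P_0$.

Equation (2) can also be written as
$$zg=1-\gamma+\int\frac{x\,d\nu}{x-g}. \tag{4}$$
For $\gamma=1$, Cauchy–Schwarz then gives $|zg|\le\sqrt{P_0}\le1/|g|$. Thus $|g|\le|z|^{-1/2}$, which controls the integrals near $z=0$ in that case.

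With $y=\sqrt\lambda$, put
$$h=\frac{\gamma-1}{y}+2yu,\qquad \xi=y-h=\frac{P_1-P_2}{y}\quad\text{where }v>0. \tag{5}$$
In our units, $\xi$ is the denoising function of [1]. Off the support of $\rho$ we extend $h$ as a bounded continuous function on $(0,\infty)$.

**Proposition 5.** *We have $\mathcal E_m\to\Delta M/\gamma$, where*
$$M=\gamma-\int h^2d\rho=\int c\,d\nu-\int\xi^2d\rho .$$
*The RIE with denoising function $\xi$ attains this limit.*

In substance this is the result of [1, 2]. Appendix A gives a proof under our assumption.

Let $g_1=u_1+iv$ be the Cauchy transform of $\rho$, so that $g_1=g$ when $\gamma\ge1$. Then $h=\delta/y+2yu_1$. Closing the contour in the lower half-plane gives $\int\lambda\operatorname{Im}(g_1^3)\,d\lambda=0$. For $\gamma\neq1$ it also gives $\int\operatorname{Im}(g_1^2)\,d\lambda=0$. Expanding $h^2$, we obtain, as in [2],
$$M=\gamma-\delta^2x_0-\Theta,\qquad x_0=\int\frac{d\rho}\lambda,\qquad \Theta=\int\lambda|g_1|^2d\rho=\frac43\int\lambda v^2d\rho. \tag{6}$$
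The term $\delta^2x_0$ is absent when $\gamma=1$.

### 2.2 From spectral averages to Newtonian potentials

We identify $g=u+iv$ with the points $(u,w)\in\mathbb R\times\mathbb R^3$ such that $|w|=v$. Functions of $g$ then become functions on $\mathbb R^4$, with volume element $4\pi v^2\,du\,dv$ and Laplacian
$$\nabla^2\psi=v^{-1}(\partial_u^2+\partial_v^2)(v\psi).$$
In this picture $1/(4\pi^2|g-x|^2)$ is the Newtonian kernel.

Set
$$\zeta=\frac{\sqrt\gamma\,g}{1-g},\qquad B=\{|\zeta|<1\}.$$
The set $B$ is the domain $\Omega$ for pure noise, $\nu=\gamma\delta_1$.

Suppose $\gamma\ge1$. For $x\in[0,1]$ we have $|g-x|\le\max(|g|,|1-g|)$. Hence $N>0$ forces $\gamma|g|^2<|1-g|^2$, and therefore
$$\Omega\subset B\subset\{u<1/2\}. \tag{7}$$
Using $\nabla^2\log|g-x|=2/|g-x|^2$, we find
$$\nabla^2|\zeta|=|\zeta|\,\frac{3-4u}{|g|^2|1-g|^2}\ge0\quad\text{on }B. \tag{8}$$

**Lemma 6.** *Suppose that either $\gamma\ge1$ and $\psi=|\zeta|$, or $\gamma<1$ and $\psi(g)$ is smooth with compact support in $\mathbb R^4\setminus\{0\}$. Then*
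$$\int\psi(g(\lambda))\,d\rho(\lambda)=\frac1{4\pi^2}\int_{\mathbb R^4}N_+\nabla^2\psi .$$

*Proof.* Let $U(z)=(v\psi)(g(z))$ and $I(\eta)=\int U(\lambda-i\eta)\,d\lambda$. At infinity, the derivatives of $U$ of order $k\le2$ are $O(|z|^{-2-k})$. So $I(\eta)$ and $\eta I'(\eta)$ vanish as $\eta\to\infty$, and
$$I(\epsilon)=\int_\epsilon^\infty(\eta-\epsilon)\int(\partial_\lambda^2+\partial_\eta^2)U\,d\lambda\,d\eta .$$
Change variables conformally from $z$ to $g$, and use $\eta=vN$. This gives
$$I(\epsilon)=\int_\Omega(vN-\epsilon)_+\,v\,\nabla^2\psi\,du\,dv .$$
Now let $\epsilon\to0$. The left side tends to $\pi\int\psi\,d\rho$ by dominated convergence. Indeed $U$ is bounded when $\gamma\ne1$, and $|U|\le|z|^{-1/2}$ when $\gamma=1$. The right side converges by monotone convergence in the first case and by dominated convergence in the second. ∎

### 2.3 The case $R_1\ge1$

We prove a bound that is linear in the spectrum.

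**Proposition 7.** *For $\gamma\ge1$ we have $M\le\int b(c)\,d\nu$, where*
$$b(c)=\begin{cases}c,&c\le\sqrt\gamma,\\[1mm] 1+\gamma-\dfrac{2\sqrt\gamma-1}{c}-\dfrac{\delta^2}{c+\gamma},&c>\sqrt\gamma .\end{cases}$$

*Proof.* **Step 1: removing $\lambda$ from the integrand.** By the arithmetic–geometric mean inequality,
$$\lambda|g|^2\ge2|\zeta|-\frac{\gamma}{\lambda|1-g|^2}. \tag{9}$$

The function $g/(1-g)$ of $z$ has positive imaginary part and behaves like $1/z$ at infinity. It is bounded by (7). It is therefore the Cauchy transform of the probability measure $d\rho/|1-g|^2$. Letting $z\uparrow0$ along the negative axis gives
$$\int\frac{d\rho}{\lambda|1-g|^2}=\frac{x_0}{1+x_0},$$
read as $1$ if $x_0=\infty$. From (6) and (9),
$$M\le\gamma-2\int|\zeta|\,d\rho-f(x_0),\qquad f(s)=\delta^2s-\frac{\gamma s}{1+s}. \tag{10}$$

**Step 2: the term $f(x_0)$.** We claim that
$$f(x_0)\ge\gamma-2-\frac{\delta^2}\gamma\int\frac c{c+\gamma}\,d\nu. \tag{11}$$
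For $\gamma=1$ this says $f\ge-1$, which is clear.

For $\gamma>1$, evaluate (2) at $z=0$, where $g=-x_0$. Multiplying by $x_0(1+x_0)$ and rearranging gives
$$1-\delta x_0=\int\frac{x_0(1-x)}{x+x_0}\,d\nu .$$
In particular $x_0\le1/\delta$. The integrand increases with $x_0$ and equals $c/(c+\gamma)$ at $x_0=1/\delta$. Hence $1-\delta x_0\le\int c/(c+\gamma)\,d\nu$.

The function $f$ is convex, with $f(1/\delta)=\gamma-2$ and $f'(1/\delta)=\delta^3/\gamma$. Its tangent at $1/\delta$ gives (11).

**Step 3: linearizing the remaining term.** By Lemma 6, (7) and (8),
$$\int|\zeta|\,d\rho=\frac1{4\pi^2}\int_BN_+\nabla^2|\zeta|\ \ge\ \frac1{4\pi^2}\int_BN\,\nabla^2|\zeta|=\Phi(0)-\int\Phi(x)\,d\nu, \tag{12}$$
where $\Phi$ is the Newtonian potential of $\mathbf 1_B\nabla^2|\zeta|$.

**Step 4: computing the potential.** We claim that
$$\Phi=\begin{cases}1-|\zeta|-\dfrac{\arg(1-g)}{2v}&\text{on }B,\\[3mm] \dfrac{\arg g-\arg(1+\delta g)}{2v}&\text{off }B.\end{cases} \tag{13}$$
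In its own region, each numerator is harmonic in the plane and odd in $v$. (For $\gamma>1$, the segment $[-1/\delta,0]$ lies inside $B$.) So each quotient is harmonic in $\mathbb R^4$. The function (13) also tends to $0$ at infinity.

To match the two pieces, consider the right side of (2) for pure noise:
$$z_0(g)=\frac{1+(\gamma-1)g}{g(1-g)}=1+\gamma+\sqrt\gamma\,(\zeta+\zeta^{-1}).$$
The difference of the two expressions in (13), multiplied by $v$, is
$$v(1-|\zeta|)+\tfrac12\arg z_0 .$$
On $|\zeta|=1$ we have $z_0=|g|^{-2}>0$, so this difference vanishes. We also have $\sqrt\gamma\operatorname{Im}\zeta=vz_0$ there. So the derivative of the difference with respect to $|\zeta|$ is
$$-v+\sqrt\gamma\operatorname{Im}\zeta/z_0=0 .$$

Thus (13) is $C^1$ across $\partial B$, and it is Lipschitz at the origin. It solves $-\nabla^2\Phi=\mathbf 1_B\nabla^2|\zeta|$ in distributions and vanishes at infinity. It is therefore the potential.

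On the segment $[0,1]$, the point $x$ lies in $B$ exactly when $c>\sqrt\gamma$, and
$$2\Phi(0)=3,\qquad 2\Phi(x)=\begin{cases}(1+c)^2/(c+\gamma),&c\le\sqrt\gamma,\\ 3-(2\sqrt\gamma-1)/c,&c>\sqrt\gamma.\end{cases}$$
Insert (11) and (12) in (10), and recall that $\nu$ has mass $\gamma$. We get
$$M\le\int\Big[2\Phi(x)-\frac1\gamma+\frac{\delta^2c}{\gamma(c+\gamma)}\Big]d\nu .$$
The bracket equals $b(c)$ in both cases. ∎

*Proof of Result 1.* For $c\le\sqrt\gamma$ we have $b(c)(1+c)/c=1+c\le1+\gamma\le\Gamma_1$. For $c>\sqrt\gamma$, expanding gives $b(c)(1+c)/c=G_1(c)$. Hence $M\le\Gamma_1W$, and (1) gives $\Gamma\le\Gamma_1$. Result 2 gives $\Gamma\ge\Gamma_0$.

It remains to evaluate the bounds.

- If $\gamma=1$, then $G_0=G_1=2+(c-1)/c^2$, whose maximum is $9/4$.
- If $\gamma\ge2.1$, then $\gamma(\gamma-2)\ge(\sqrt\gamma-1)^2$. So $G_1\le1+\gamma$, while $G_0(c)\to1+\gamma$ as $c\to\infty$.
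- If $1<\gamma<2.1$, then
$$G_1-G_0\le(\sqrt\gamma-1)^2\,\frac{(c-\sqrt\gamma)^2}{c^3}\le\frac{4(\sqrt\gamma-1)^2}{27\sqrt\gamma}<0.021 .\qquad∎$$

### 2.4 The case $R_1<1$

We now prove Result 3. The bound $\Gamma\ge\Gamma_0$ follows from Result 2. Taking $c=\sqrt{3\gamma/2}$ gives $G_0(c)=1+\frac{4\sqrt6}9\sqrt\gamma+O(\gamma)$.

**The bound $9/4$.** Append $m-p$ columns of pure noise to $Y$, apply the best RIE for the resulting square problem, and delete the extra columns. The total error is at most that of the square RIE. This stays true after a random rotation of $S$, so it also bounds the total error of the best rectangular RIE. Padding leaves $W$ unchanged. Hence $M\le\frac94W$.

**The expansion.** Let $\gamma\le1/4$. Near $z=0$ we have $g=\delta/z-x_0+O(z)$, and (4) gives $\delta x_0=\int x\,d\nu=\gamma-W$. So (6) becomes
$$M=\delta W+\gamma^2-\Theta. \tag{14}$$

Put $\psi=v^2/|g|^2$. By (3),
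$$\lambda v^2=\psi-\int(1-x)\frac{v^2}{|g-x|^2}\,d\nu\ge\psi-W,$$
and therefore
$$\Theta\ge\frac43\int\psi\,d\rho-\frac43\gamma W. \tag{15}$$

The set $\{N\le0\}$ is bounded and stays away from $0$. Multiply $\psi$ by a smooth radial cutoff that equals $1$ near this set and vanishes near $0$ and $\infty$. The product $\tilde\psi$ vanishes on the axis $v=0$, so $\int N\,\nabla^2\tilde\psi=0$. Lemma 6 then gives
$$\int\psi\,d\rho=\frac1{4\pi^2}\int(-N)_+\nabla^2\psi,\qquad \nabla^2\psi=\frac{6-8\psi}{|g|^2}.$$
On $\{N\le0\}$ we have $|g|^{-2}\le P_0\le\gamma/v^2$. There $\psi\le\gamma$, so $\nabla^2\psi>0$.

The same holds on the ball $A=\{|g-1|^2\le\gamma|g|^2\}$, which is the set $\{N\le0\}$ for pure noise. Let $T$ be the Newtonian potential of $\frac43\mathbf 1_A\nabla^2\psi$. Restricting the integral to $A$ and dropping the positive part, we obtain
$$\frac43\int\psi\,d\rho\ge\int T\,d\nu-T(0). \tag{16}$$
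For pure noise, (15) and (16) are equalities and $M=W=0$. So $\gamma T(1)-T(0)=\gamma^2$. Combining (14)–(16),
$$M\le(1+\gamma/3)W+\int[T(1)-T(x)]\,d\nu. \tag{17}$$

The ball $A$ has centre $1/(1-\gamma)$ and radius $\sqrt\gamma/(1-\gamma)$, and on it $\frac43\nabla^2\psi=8+O(\sqrt\gamma)$. A uniform density $8$ on a ball of radius $a$ has, at distance $s$ from the centre, potential $2a^2-s^2$ inside and $a^4/s^2$ outside.

Replacing our density by $8$ changes $\nabla T$ uniformly by $O(\gamma)$. So does replacing the centre by $1$ and the radius by $\sqrt\gamma$. Hence
$$T(1)-T(x)\le\gamma\,\chi\Big(\frac{1-x}{\sqrt\gamma}\Big)+O(\gamma)(1-x),\qquad \chi(s)=\begin{cases}s^2,&s\le1,\\2-s^{-2},&s>1,\end{cases}$$
with an absolute implied constant. Since $\max_s\chi(s)/s=4\sqrt6/9$, (17) gives
$$M\le\Big(1+\frac{4\sqrt6}9\sqrt\gamma+O(\gamma)\Big)W.\qquad∎$$

## 3 Specific priors

### 3.1 The case of a sparse factor

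We prove Result 2 in two steps.

**The MMSE approaches the Wiener error.** In the original normalization, fix the prior and regard the MMSE as a function of $s=1/\Delta$. Let $\mathcal W_m(s)$ be the MMSE when $X$ is revealed. The Wiener formula shows that $s\,\mathcal W_m(s)$ is nondecreasing.

Apply the I-MMSE relation [14] with and without conditioning on $X$:
$$\frac{mp}2\int_0^s[\mathrm{MMSE}_m-\mathcal W_m](s')\,ds'=I(X;Y)\le\operatorname{Ent}(X),$$
where $\operatorname{Ent}$ is the Shannon entropy. The integrand is nonnegative and both errors are nonincreasing in $s'$. Restricting the integral to $[(1-\theta)s,s]$ gives, for $0<\theta<1$,
$$\mathrm{MMSE}_m\le\frac{\mathcal W_m}{1-\theta}+\frac{2\Delta\operatorname{Ent}(X)}{\theta\,mp}. \tag{18}$$
For the sparse prior, $\lim_m\operatorname{Ent}(X)/(mp)$ tends to $0$ with $\alpha$, while $H$ does not depend on $\alpha$. So the two inner limits in Result 2 give at least $M/W$.

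**The ratio $M/W$ at small rank.** Write $\epsilon=R_2$ and $x_*=1/(1+c)$. By the Marchenko–Pastur law,
$$\nu=(\gamma-\epsilon)\delta_1+\epsilon\,\eta_\epsilon,$$
where the support of the probability measure $\eta_\epsilon$ shrinks to $x_*$ as $\epsilon\to0$. Thus
$$W=\frac{\epsilon c}{1+c}+o(\epsilon),\qquad M=\epsilon c-\int\xi^2d\rho .$$
Fix a small $a>0$ and split the last integral in two.

Suppose first that $|g(\lambda)-x_*|\ge a$. For small $\epsilon$ we have $|g-1|\le(1+2/a)|g-x|$ on the support of $\eta_\epsilon$. Hence
$$0\le P_1-P_2\le\frac{\epsilon(1+2/a)^2}{|g-1|^2},\qquad \lambda=P_1\ge\frac{\gamma-\epsilon}{|g-1|^2}.$$
By (5), $\xi=O_a(\epsilon)\,y$. This region contributes $O_a(\epsilon^2)$.

Suppose next that $|g(\lambda)-x_*|<a$. By (2), (3) and Cauchy–Schwarz,
$$|\lambda-z_0(g)|\le\sqrt{\epsilon P_0}+\frac{\epsilon}{|1-g|}=O(\sqrt\epsilon).$$
Up to errors $O(a+\sqrt\epsilon)$, we therefore have
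$$\lambda=z_0(x_*)=\frac{(1+c)(c+\gamma)}c>(1+\sqrt\gamma)^2,\qquad \xi^2=\frac{(c^2-\gamma)^2}{c(1+c)(c+\gamma)}.$$
In law, $YY^T$ is a white Wishart matrix plus a matrix of rank at most $r$. So $\rho$ gives mass at most $\epsilon$ to $((1+\sqrt\gamma)^2,\infty)$, and hence to this region.

Letting $\epsilon\to0$ and then $a\to0$,
$$\liminf_{\epsilon\to0}\frac MW\ge\frac{1+c}c\Big[c-\frac{(c^2-\gamma)^2}{c(1+c)(c+\gamma)}\Big]=G_0(c).\qquad∎$$

If $F$ is sparse too, the argument for (18) applies with $(F,X)$ revealed, and the MMSE tends to $0$ with $\alpha$. So no finite bound holds without an assumption on one of the factors.

### 3.2 General left-invariant priors

We now prove Result 4, in the units of Section 2. Let $t_1,\dots,t_m$ be the squared singular values of $S$, and let $\mu$ be their limiting law. Put
$$s(t)=(1+t)^{-1/2},\qquad \beta=\int s\,d\mu,\qquad e=1-\beta .$$

**A lower bound for every estimator.** We show that the limiting risk is at least
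$$L=\frac{1-\beta^2}2=e\Big(1-\frac e2\Big). \tag{19}$$
Write $S=UDV^T$, with $U$ Haar distributed and independent of $(D,V)$, and reveal $(D,V)$. The data reduce to $y_i=\sqrt{t_i}\,u_i+z_i$, where $u_i$ are the columns of $U$. Let $\hat u_i$ be the posterior mean of $u_i$, and put
$$q_i=\mathbb E\langle\hat u_i,u_i\rangle=\mathbb E|\hat u_i|^2 .$$
The optimal risk is $m^{-1}\sum_it_i(1-q_i)$.

Rotating the columns $u_i,u_j$ within their plane preserves Haar measure. The score of the likelihood along this rotation has variance $m(t_i+t_j)$. Differentiate $\mathbb E\langle\hat u_i,u_j\rangle$ along the rotation and apply Cauchy–Schwarz. This gives
$$q_i^2\le m(t_i+t_j)\,\mathbb E\langle\hat u_i,u_j\rangle^2 .$$
Moreover $\sum_{j\ne i}\mathbb E\langle\hat u_i,u_j\rangle^2\le q_i-q_i^2$.

For $t_i>0$, put $k_i=m^{-1}\sum_{j\ne i}t_i/(t_i+t_j)\le1$. The last two inequalities give
$$1-q_i\ge\frac{k_i}{t_i+k_i}\ge\frac{k_i}{1+t_i}.$$
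With $s_i=s(t_i)$ we have
$$\frac{t_is_i^2+t_js_j^2}{t_i+t_j}=s_i^2s_j^2\Big(1+\frac{2t_it_j}{t_i+t_j}\Big)\le s_i^2s_j^2\big(1+\sqrt{t_it_j}\big)\le s_is_j .$$
Since $t_i/(1+t_i)=1-s_i^2$, the risk is at least $m^{-2}\sum_{i<j}(1-s_is_j)$. This converges to $L$.

**Two RIEs.** For $\gamma>1$, the Efron–Morris estimator has limiting risk at most
$$\gamma-\delta^2\int\frac{d\mu}{t+\gamma}. \tag{20}$$
This follows from its exact risk formula and the operator convexity of the inverse; see [7] and [8, proof of Theorem 3.1].

The second estimator is $\hat PY$, where $\hat P$ projects on the top $k$ left singular vectors of $Y$. Let $P$ be the corresponding projector for $S$, and set
$$a_1=\|(I-\hat P)S\|_2,\qquad a_0=\|(I-P)S\|_2 .$$
Let $Z'$ be the restriction of $Z$ to the row space of $S$. The matrix $(\hat P-P)S$ has rank at most $2k$ and norm at most $a_0+a_1$. So the inequality $\operatorname{Tr}\hat PYY^T\ge\operatorname{Tr}PYY^T$ gives
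$$a_1^2-a_0^2\le k(\lambda_{\max}-\lambda_{\min})(ZZ^T)+2\sqrt{2k}\,\|Z'\|_{\rm op}(a_0+a_1).$$
Asymptotically, the spread of the eigenvalues of $ZZ^T$ is $4\sqrt\gamma$ and $\|Z'\|_{\rm op}\le2$, with all moments controlled. Hence
$$\mathbb Ea_1^2\le3\,\mathbb Ea_0^2+k(8\sqrt\gamma+64+o(1)).$$
The squared error is $a_1^2+\|\hat PZ\|_2^2$, and $\mathbb E\|\hat PZ\|_2^2\le k((1+\sqrt\gamma)^2+o(1))$.

Take $k/m\to\mu(t>8)$. We have $1-s\ge2/3$ for $t>8$, and $1-s\ge t/12$ for $t\le8$. The limiting risk is therefore at most
$$(\gamma+10\sqrt\gamma+65)\,\mu(t>8)+3\int_{t\le8}t\,d\mu\ \le\ \tfrac32(\gamma+10\sqrt\gamma+65)\,e. \tag{21}$$
Since $L\ge e/2$, this is at most $228\gamma L$ for every $\gamma\ge1$.

**The constant $2\gamma$.** Let $\gamma\ge1600$. If $e<2/\delta$, then $2\gamma L\ge2\gamma(1-1/\delta)e$, which exceeds (21).

If $e\ge2/\delta$, use $s^2(t+\gamma)=1+\delta s^2\le1+\delta s$. By Cauchy–Schwarz,
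$$\beta^2\le(1+\delta\beta)\int\frac{d\mu}{t+\gamma}\le(\gamma-2)\int\frac{d\mu}{t+\gamma}\le\frac{\delta^2}\gamma\int\frac{d\mu}{t+\gamma}.$$
So (20) is at most $\gamma(1-\beta^2)=2\gamma L$. In both cases some RIE has limiting risk at most $2\gamma L$.

**An example that approaches $2\gamma$.** For $\gamma=1$, Result 2 already gives $\Gamma_{\rm inv}\ge9/4$. Let $\gamma>1$, and take $S=U[D'\ \ 0]$. Here $U$ is Haar distributed, and the diagonal matrix $D'$ holds the ordered singular values of an independent $m\times p$ matrix with $\mathcal N(0,a/m)$ entries. A random right rotation turns $S$ into an i.i.d. Gaussian matrix. So the best RIE has limiting risk $\gamma a/(1+a)$.

Let $D=\operatorname{diag}(d_i)$ hold the quantiles of the limiting singular value law. Then $\|D'-D\|_{\rm op}\to0$ in probability, and $d_i/\sqrt a\in[\sqrt\gamma-1,\sqrt\gamma+1]$. Let $Y_1,Z_1$ be the first $m$ columns of $Y,Z$. Estimate $S$ by $[\hat UD\ \ 0]$, where $\hat U$ is the orthogonal polar factor of $Y_1D$.

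The map $Q\mapsto Q(Q^TQ)^{-1/2}$ is analytic near well-conditioned matrices, with dimension-free bounds in operator norm. Expand it at $D^2$, and put $E=U^TZ_1D$. For large $a$, with probability tending to one,
$$U^T\hat U=I+K+O_{\rm op}(1/a)+o_{\rm op}(1),\qquad K_{ij}=\frac{E_{ij}-E_{ji}}{d_i^2+d_j^2}.$$
Moreover
$$\frac{\mathbb E\|KD\|_2^2}m=\frac1{m^2}\sum_{i\ne j}\frac{d_j^2}{d_i^2+d_j^2}\to\frac12 .$$
The estimator is bounded in operator norm, so the exceptional event is negligible. Its limiting risk is at most $\frac12+O(a^{-1/2})$. Letting $a\to\infty$ gives $\Gamma_{\rm inv}\ge2\gamma$. ∎

## Appendix A. Proof of Proposition 5

Let $y_1\ge\dots\ge y_n$ be the singular values of $Y$, with $n=\min(m,p)$. A smooth RIE with singular values $\xi_i$ has divergence [16]
$$\sum_i\frac{\partial\xi_i}{\partial y_i}+|p-m|\sum_i\frac{\xi_i}{y_i}+\sum_{i\ne j}\frac{y_i\xi_i-y_j\xi_j}{y_i^2-y_j^2}. \tag{22}$$

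**Achievability.** Write $\varphi(Y)$ for the RIE with singular values $\varphi(y_i)$. For smooth $\varphi$ with compact support in $(0,\infty)$, Stein's lemma and (22) give
$$\frac{\mathbb E\langle Z,\varphi(Y)\rangle}m\to\delta\int\frac\varphi y\,d\rho+\iint\frac{y\varphi(y)-y'\varphi(y')}{y^2-y'^2}\,d\rho\,d\rho=\int\varphi h\,d\rho. \tag{23}$$
By approximation in $L^2(\rho)$, the limit $\int\varphi h\,d\rho$ holds for every bounded continuous $\varphi$ on $(0,\infty)$. So the risk of $Y-h(Y)$ tends to $\gamma-\int h^2d\rho$.

We also have
$$\int yh\,d\rho=\delta\min(1,\gamma)+\min(1,\gamma)^2=\gamma,\qquad \int\lambda\,d\rho=\gamma+\int c\,d\nu .$$
These identities give the second expression for $M$.

**Converse.** Rotate $S$ at random on the right. This does not change the risk of any RIE. The posterior mean $\hat S$ is now the gradient of the convex, rotationally invariant function
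$$Y\mapsto\frac1m\log\mathbb E_S\exp\Big(m\langle S,Y\rangle-\frac m2\|S\|_2^2\Big).$$
It is therefore an RIE with $\xi_1\ge\dots\ge\xi_n\ge0$, and every term of (22) is nonnegative. Its divergence is $m$ times the total posterior variance. So its risk is $m^{-2}$ times the mean of (22).

Fix $\eta>0$ and drop the first sum in (22). Multiply the terms of the second sum by $y_i^2/(y_i^2+\eta)$, and those of the third by $(y_i^2-y_j^2)^2/((y_i^2-y_j^2)^2+\eta^2)$. Each of these operations decreases (22).

The empirical Cauchy transform converges in probability, uniformly on the line $\operatorname{Im}z=-\eta$. Together with the moment assumption, this shows that the risk is at least
$$\frac{\mathbb E\langle\hat S,\varphi_\eta(Y)\rangle}m-o(1),\qquad \varphi_\eta(y)=\frac{\delta y}{y^2+\eta}+2y\operatorname{Re}g_1(y^2-i\eta).$$
Since $\hat S$ is the posterior mean, we may replace it by $S=Y-Z$ in this expectation. By (23), the lower bound tends to $\int\varphi_\eta\,(y-h)\,d\rho$.

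As $\eta\to0$, $\varphi_\eta\to h$ boundedly, $\rho$-almost everywhere. The limiting risk of every RIE is therefore at least $\gamma-\int h^2d\rho=M$. ∎
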